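# Supermajority efficiency in $l_p$ constrained location problems

Claude

*Autonomous unpublished manuscript*

#### Abstract

A facility is to be placed in a closed convex subset of $\mathbb R^n$, demand follows a log-concave distribution, and distances are measured by the $l_p$ norm. We determine the least share $\rho_p$, valid in all dimensions, such that some feasible location is weakly efficient for every coalition holding more than this share of the demand. The value $\rho_2=1-1/e$ is the 64% rule of Caplin and Nalebuff. We prove that $\rho_{2k}=1-e^{-\lambda_k}$, where $\lambda_k$ is the largest zero of the $k$-th Laguerre polynomial, and that a location with this guarantee solves a convex program. For every other $p\in[1,\infty]$ we prove that $\rho_p=1$. For finite $p$, the lower bounds already hold without constraints and with demand uniform on a convex body. The upper bound rests on a sharp extension of Grünbaum's inequality to polynomials of odd degree.

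efficiency; location theory; Simpson points; majority rule; log-concave measures

## 1. The model

Let demand be described by a probability measure $\mu$ on $\mathbb R^n$, and let the feasible set $S\subseteq\mathbb R^n$ be nonempty, closed and convex. Fix $p\in[1,\infty]$. A user at $a$ *prefers* $y$ to $x$ if $\|y-a\|_p<\|x-a\|_p$. For a coalition of users $A\subseteq\mathbb R^n$, the weakly efficient set $\operatorname{WE}(A,S)$ consists of those $x\in S$ to which no $y\in S$ is preferred by all members of $A$.

Weak efficiency protects a location only against unanimous objections. Its protection against majorities is measured by the function of Simpson (1969),

$$
\sigma(x)=\sup_{y\in S}\ \mu\{a:\|y-a\|_p<\|x-a\|_p\}.
$$

Directly from the definitions,

$$
\{x\in S:\sigma(x)\le\rho\}=\bigcap\{\operatorname{WE}(A,S): A\text{ Borel},\ \mu(A)>\rho\}.
$$

We ask how large $\rho$ must be for this set to be nonempty. Durier (1989) studies majority rule in normed spaces, and Carrizosa, Conde, Muñoz-Márquez and Puerto (1997) study the minimizers of $\sigma$ in constrained planar problems. For finitely many users and compact $S$, the share $n/(n+1)$ suffices (Greenberg, 1979). This tends to unanimity as $n$ grows, and a bound independent of $n$ requires an assumption on the demand.

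The Euclidean case is well understood. Carrizosa, Conde, Fernández and Puerto (1993) proved that, for $p=2$ and finite $A$, the set $\operatorname{WE}(A,S)$ is the projection onto $S$ of the convex hull of $A$. Their argument identifies the minimizer of a mean squared distance with the projection of a centroid. When $\mu$ is log-concave, Grünbaum's inequality (Grünbaum, 1960) places the centroid of $\mu$ in the convex hull of every coalition of mass greater than $1-1/e$. The projection of the centroid therefore satisfies $\sigma\le1-1/e$. This is the 64% rule of Caplin and Nalebuff (1988, 1991), and the constant is optimal.

The 1993 note ends by raising the case of $l_p$ metrics with $p\ne2$. We settle the supermajority form of that question. The theorem of Caplin and Nalebuff does not cover it, since the users who prefer one point to another no longer form a halfspace. Define

$$
\rho_p=\sup_{n,\ \mu,\ S}\ \inf_{x\in S}\sigma(x),
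$$

where $\mu$ ranges over the log-concave probability measures and $S$ over the nonempty closed convex sets in $\mathbb R^n$. Let $\lambda_k$ be the largest zero of the Laguerre polynomial $L_k$. Our main result (Theorem 4) is

$$
\rho_p=\begin{cases}1-e^{-\lambda_k}&\text{if }p=2k,\ k=1,2,\dots,\\[2pt] 1&\text{for every other }p\in[1,\infty].\end{cases}
$$

Thus $\rho_2\approx0.632$, $\rho_4=1-e^{-2-\sqrt2}\approx0.967$ and $\rho_6\approx0.998$. For $p=1$, $p=3$ or $p=2.001$, no share short of unanimity works in all dimensions. To our knowledge, $\rho_p$ was not previously known for any finite $p\ne2$.

The following notation and facts are used throughout. We put $\delta_k=e^{-\lambda_k}$. A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Such measures have moments of all orders. Products, convolutions and linear images preserve log-concavity, and on the line the function $t\mapsto\mu([t,\infty))$ is log-concave (Prékopa, 1973).

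The polynomial $L=L_k$ has degree $k$ and is orthogonal to all polynomials of lower degree for the weight $e^{-t}$ on $[0,\infty)$. It satisfies

$$
tL''+(1-t)L'+kL=0,\qquad L(0)=1,\qquad L'(0)=-k. \tag{1}
$$

Its zeros $0<t_1<\dots<t_k=\lambda_k$ are the nodes of the Gauss rule for this weight, which has positive coefficients and is exact up to degree $2k-1$ (Szegő, 1975). Applying the rule to $t^{2k-1}$ and $t^{2k-2}$ gives $(2k-1)!\le\lambda_k(2k-2)!$. Also, (1) gives $\sum_j1/t_j=k$. Hence

$$
\lambda_k\ge2k-1,\qquad 1/k\le t_1\le1. \tag{2}
$$

## 2. Polynomials with nonnegative mean

Grünbaum's inequality says that an affine function with nonnegative mean under a log-concave measure is nonnegative with probability at least $1/e$. We need the corresponding statement for polynomials.

The existence of some positive bound depending only on the degree follows from the moment inequalities of Bourgain (1991) and Carbery and Wright (2001); see also Arutyunyan and Kosov (2018). Related extremal problems in one variable, with a fixed weight, were studied by Babenko (1984) and by Arestov and Raevskaya (1997). Here we find the best constant over all log-concave measures when the bound on the degree is odd.

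We begin with the exponential distribution. The quadrature rules in the proof are canonical representations in the sense of classical moment theory (Karlin and Studden, 1966).

**Lemma 1.** *Let $g$ be a real polynomial of degree at most $2k-1$ with $g(0)\le0$ and $\int_0^\infty g(t)e^{-t}dt\ge0$. Then*

$$
\int_{\{t\ge0:\ g(t)\ge0\}}e^{-t}dt\ \ge\ \delta_k .
$$

**Proof.** Write $L=L_k$, $\lambda=\lambda_k$, $t_{k+1}=\infty$, and

$$
R(t)=\frac{L'(t)}{L(t)}=\sum_{j=1}^k\frac1{t-t_j},\qquad V(t)=-R'(t)=\sum_{j=1}^k\frac1{(t-t_j)^2}.
$$

For each $h>0$ and $i=1,\dots,k$, the equation $R=h$ has exactly one solution $x_i=x_i(h)$ in $(t_i,t_{i+1})$. These are the $k$ zeros of $q=hL-L'$. We have $x_i'(h)=-1/V(x_i)$, and $x_k$ maps $(0,\infty)$ onto $(\lambda,\infty)$.

We first show that $0,x_1,\dots,x_k$ are the nodes of a positive quadrature rule. Let $r$ be a polynomial of degree at most $k-2$, and let $r_1$ be a primitive of $r$. By (1), $(tL'e^{-t})'=-kLe^{-t}$, so

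$$
\int_0^\infty tL're^{-t}dt=k\int_0^\infty Lr_1e^{-t}dt=0 .
$$

Also $\int_0^\infty tLre^{-t}dt=0$. Thus $tq$ is orthogonal to every such $r$. Division by $tq$ shows that the interpolatory rule

$$
\int_0^\infty P(t)e^{-t}dt=w_0P(0)+\sum_{i=1}^kw_iP(x_i) \tag{3}
$$

is exact for $\deg P\le2k-1$. Taking $P=t\,(q/(t-x_i))^2$ gives $w_i>0$ for $i\ge1$. Taking $P=q$ gives

$$
w_0(h+k)=-\int_0^\infty L'e^{-t}dt=L(0)=1,
$$

so $w_0>0$ as well.

Apply (3) to $g$. By the hypotheses, for every $h>0$ there is an $i\ge1$ with $g(x_i(h))\ge0$. The sets $J_i=\{h>0:g(x_i(h))\ge0\}$ therefore cover $(0,\infty)$.

Next we show that the last node sweeps out exponential mass most slowly, that is,

$$
e^{x_i}V(x_i)\le e^{x_k}V(x_k)\qquad(h>0,\ i<k). \tag{4}
$$

We may assume $k\ge2$. Put $\psi(t)=e^t/t$. By (1), $V=R^2-R+(R+k)/t$, and hence

$$
e^{x_i}V(x_i)=(h^2-h)e^{x_i}+(h+k)\psi(x_i)\qquad(i=1,\dots,k). \tag{5}
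$$

The function $\psi$ is convex on $(0,\infty)$ and increasing on $[1,\infty)$. By (2) and the inequality $k(2k-1)\le e^{2k-2}$,

$$
\psi(t_1)\le ek\le\psi(2k-1)\le\psi(\lambda).
$$

For $i<k$ we have $t_1<x_i<\lambda<x_k$, and so $\psi(x_i)\le\psi(\lambda)\le\psi(x_k)$. If $h\ge1$, then (4) follows from (5) term by term. If $h<1$, then (5) and $\lambda\ge k+1$ give

$$
e^{x_i}V(x_i)\le(k+1)\psi(\lambda)\le e^\lambda\le\frac{e^{x_k}}{(x_k-\lambda)^2}\le e^{x_k}V(x_k),
$$

where we used $e^u\ge u^2$ for $u>0$. This proves (4).

The functions $x_i$ are injective and have disjoint ranges. Changing variables and using (4), we obtain

$$
\int_{\{t\ge0:\ g(t)\ge0\}}e^{-t}dt\ \ge\ \sum_{i=1}^k\int_{J_i}\frac{e^{-x_i}}{V(x_i)}\,dh\ \ge\ \int_0^\infty\frac{e^{-x_k}}{V(x_k)}\,dh=\int_\lambda^\infty e^{-t}dt=\delta_k .\qquad\square
$$

A log-concave distribution on an interval is carried to the exponential one by a convex increasing map, a comparison in the spirit of van Zwet (1964). Such a map does not preserve polynomials, but we can use it to move their zeros.

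**Lemma 2.** *Let $\nu$ be a probability measure with a positive log-concave density on a bounded interval $(\alpha,\beta)$. If $f$ is a real polynomial of degree at most $2k-1$ and $\int f\,d\nu\ge0$, then $\nu\{f\ge0\}\ge\delta_k$.*

**Proof.** The claim is clear for constant $f$. Otherwise we subtract the mean of $f$, which can only shrink $\{f\ge0\}$. So assume that $f\not\equiv0$ and $\int f\,d\nu=0$.

We may also assume that all zeros of $f$ are real. Indeed, suppose $f(t)=f_1(t)\big((t-u)^2+v^2\big)$ with $v\ne0$. The quadratic form

$$
Q(r,s)=\int f_1(t)\big(r(t-u)+sv\big)^2d\nu(t)
$$

satisfies $Q(1,0)+Q(0,1)=0$, so it vanishes at some $(r,s)\ne(0,0)$. The corresponding integrand has mean zero, no larger degree and fewer nonreal zeros than $f$. It has the sign of $f$ outside a finite set. Replace $f$ by it and repeat.

The function $F(t)=\int_\alpha^tf\,d\nu$ vanishes at $\alpha$ and $\beta$. It has finitely many zeros, being strictly monotone between consecutive zeros of $f$. It suffices to prove the claim for $\nu$ conditioned on each interval between consecutive zeros of $F$. Reflecting such an interval if necessary, we may thus assume that $F<0$ on $(\alpha,\beta)$.

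It follows that $f<0$ immediately to the right of $\alpha$, and that $\int_t^\beta f\,d\nu\ge0$ for every $t\in[\alpha,\beta]$. Writing $w=\int_0^\infty\mathbf 1_{\{w>s\}}ds$, we deduce that

$$
\int fw\,d\nu\ge0 \tag{6}
$$

whenever $w$ is positive and nondecreasing and $fw$ is integrable.

Let $T(t)=-\log\nu([t,\beta))$. This is a convex, strictly increasing map of $[\alpha,\beta)$ onto $[0,\infty)$, and it carries $\nu$ to $e^{-s}ds$. Write $f(t)=C\prod_z(t-z)$, with zeros repeated according to multiplicity, and define

$$
g(s)=C\prod_zg_z(s),\qquad g_z(s)=\begin{cases}s,&z\le\alpha,\\ s-T(z),&\alpha<z<\beta,\\ -1,&z\ge\beta.\end{cases}
$$

In the three cases, the quotient $g_z(T(t))/(t-z)$ equals

$$
\frac{T(t)-T(\alpha)}{t-\alpha}\cdot\frac{t-\alpha}{t-z},\qquad\frac{T(t)-T(z)}{t-z},\qquad\frac1{z-t},
$$

respectively. Each of these is positive and nondecreasing on $(\alpha,\beta)$, the second being defined at $t=z$ by a one-sided derivative.

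Hence $g\circ T=fw$ with $w$ positive and nondecreasing. This function is $\nu$-integrable because $g$ is a polynomial. By (6), $\int_0^\infty g(s)e^{-s}ds\ge0$. Moreover $g(0)\le0$, since $f<0$ near $\alpha$. As $g\circ T$ and $f$ have the same sign, Lemma 1 gives $\nu\{f\ge0\}\ge\delta_k$. $\square$

To pass to higher dimensions we use the localization lemma of Lovász and Simonovits (1993), in the form given by Kannan, Lovász and Simonovits (1995). Let $G_1,G_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. The lemma states that there are points $b,c\in\mathbb R^n$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that

$$
\int_0^1\ell(t)^{n-1}G_j\big((1-t)b+tc\big)\,dt>0,\qquad j=1,2.
$$

**Theorem 1.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^n$, and let $f$ be a real polynomial of degree at most $2k-1$ with $\int f\,d\mu\ge0$. Then*

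$$
\mu\{f\ge0\}\ge e^{-\lambda_k}.
$$

*Equality holds for the measure $e^{-t}dt$ on $[0,\infty)$ and the polynomial $P_k(t)=L_k(t)^2/(t-\lambda_k)$.*

**Proof.** The case of a point mass is trivial. Passing to the affine hull of the support, we may assume that $\mu$ has a density.

Suppose that $\mu\{f\ge0\}<\delta_k$. Adding a small positive constant to $f$ preserves this inequality and makes $\int f\,d\mu>0$. Both strict inequalities survive convolution of $\mu$ with a Gaussian of sufficiently small variance, since these convolutions converge to $\mu$ in total variation and their moments converge. So we may assume that $\mu$ has a positive, continuous, log-concave density $\omega$.

Apply the localization lemma to the lower semicontinuous functions

$$
G_1=f\omega,\qquad G_2=\big(\delta_k-\mathbf 1_{\{f\ge0\}}\big)\omega .
$$

Let $\nu$ be the probability measure on $(0,1)$ with density proportional to $\ell(t)^{n-1}\omega((1-t)b+tc)$. This density is positive and log-concave. The polynomial $\tilde f(t)=f((1-t)b+tc)$ satisfies $\int\tilde f\,d\nu>0$ and $\nu\{\tilde f\ge0\}<\delta_k$, contradicting Lemma 2.

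Finally, $P_k$ is the product of $L_k$ and a polynomial of degree $k-1$, so its exponential mean is zero. Apart from finitely many points, it is nonnegative exactly on $[\lambda_k,\infty)$. $\square$

## 3. Even exponents

For $p=2k$, let $x^*$ be the solution of the convex program

$$
\min_{x\in S}\int\|x-a\|_p^p\,d\mu(a). \tag{7}
$$

When $\mu$ is log-concave, the objective is finite, strictly convex and coercive, so $x^*$ exists and is unique. For $p=2$ it is the projection onto $S$ of the centroid of $\mu$.

**Theorem 2.** *Let $p=2k$, let $\mu$ be log-concave, and let $S$ be nonempty, closed and convex. Then $\sigma(x^*)\le1-e^{-\lambda_k}$. Equivalently, $x^*\in\operatorname{WE}(A,S)$ for every Borel set $A$ with $\mu(A)>1-e^{-\lambda_k}$.*

**Proof.** Fix $y\in S$ and put

$$
f(a)=p\sum_{i=1}^n(x_i^*-a_i)^{p-1}(y_i-x_i^*).
$$

This is the derivative of $\|\cdot-a\|_p^p$ at $x^*$ in the direction $y-x^*$. Since $S$ is convex and $x^*$ solves (7), we have $\int f\,d\mu\ge0$. As $f$ is a polynomial of degree at most $2k-1$, Theorem 1 gives $\mu\{f\ge0\}\ge\delta_k$. By convexity,

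$$
\|y-a\|_p^p\ge\|x^*-a\|_p^p+f(a),
$$

so no user with $f(a)\ge0$ prefers $y$ to $x^*$. $\square$

## 4. Lower bounds

The sharpness of Theorem 1 does not by itself determine $\rho_{2k}$, because another location might do better than $x^*$. On the line, for instance, a median satisfies $\sigma\le1/2$. We need demand distributions under which every location is defeated by a large majority.

Let $1\le p<\infty$ and $\varphi(t)=|t|^{p-1}\operatorname{sign}t$. If $S=\mathbb R^n$ and $\mu$ has a density on $\mathbb R^n$, then

$$
\sigma(x)\ge\mu\Big\{a:\sum_iv_i\,\varphi(a_i-x_i)>0\Big\}\qquad\text{for all }x,v\in\mathbb R^n. \tag{8}
$$

Indeed, for almost every $a$ in this set, the derivative of $s\mapsto\|x+sv-a\|_p^p$ at $0$ exists and is negative. Such a user prefers $x+sv$ to $x$ for all small $s>0$, and (8) follows from Fatou's lemma.

The next lemma reproduces the extremal polynomial of Theorem 1, approximately, from two smoothed copies of $\varphi$. Obtaining monomials by smoothing and rescaling is a familiar device in approximation by ridge functions (Leshno, Lin, Pinkus and Schocken, 1993). Here we also need both smoothing kernels to be log-concave and both copies to have mean zero.

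**Lemma 3.** *Let $1\le p<\infty$, $k\ge1$ and $\varepsilon>0$. Suppose that either $p=2k$ or $p$ is not an even integer. Then there are a bounded log-concave random variable $\xi$, positive log-concave probability densities $\gamma_1,\gamma_2$ on $\mathbb R$, and real numbers $\alpha_1,\alpha_2$ such that the functions $u_j(t)=\int\varphi(t+z)\gamma_j(z)\,dz$ satisfy*

$$
\mathbb E\,u_1(\xi)=\mathbb E\,u_2(\xi)=0,\qquad\mathbb P\{\alpha_1u_1(\xi)+\alpha_2u_2(\xi)>0\}>1-\delta_k-\varepsilon .
$$

**Proof.** Let $\zeta$ have the exponential distribution conditioned on $[0,b]$, and put

$$
f(t)=\mathbb E\,P_k(\zeta)-P_k(t)=\sum_{j=0}^{2k-1}c_jt^j .
$$

Then $\mathbb Ef(\zeta)=0$. As $b\to\infty$, we have $\mathbb EP_k(\zeta)\to0$ and $\mathbb P\{f(\zeta)>0\}\to1-\delta_k$. Fix $b$ so that

$$
\mathbb P\{f(\zeta)>0\}>1-\delta_k-\varepsilon. \tag{9}
$$

This inequality persists under sufficiently small uniform perturbations of $f$ on $[0,b]$.

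For $\eta\in C_c^\infty(\mathbb R)$, write $\tilde\eta(s)=\int\varphi(s+z)\eta(z)\,dz$. This function is smooth, and $\tilde\eta^{(i)}(0)=\langle\varphi^{(i)},\eta\rangle$, where $\varphi^{(i)}$ is the distributional derivative.

By hypothesis, $\varphi$ is not a polynomial of degree less than $2k-1$. The distributions $\varphi,\varphi',\dots,\varphi^{(2k-1)}$ are therefore nonzero. They are homogeneous of different degrees, hence linearly independent. Consequently there are $\eta_0,\dots,\eta_{2k-1}\in C_c^\infty(\mathbb R)$ with

$$
\tilde\eta_j(s)=s^j+O(s^{2k})\qquad(s\to0).
$$

As $\theta\downarrow0$, uniformly for $t\in[0,b]$,

$$
\sum_jc_j\theta^{-j}\tilde\eta_j(\theta t)=f(t)+O(\theta),\qquad\tilde\eta_0(\theta t)=1+O(\theta).
$$

We can thus choose $\kappa=O(\theta)$ so that $\eta=\sum_jc_j\theta^{-j}\eta_j-\kappa\eta_0$ satisfies $\mathbb E\tilde\eta(\theta\zeta)=0$, and we still have $\tilde\eta(\theta t)=f(t)+O(\theta)$. Fix a small $\theta>0$ and put $\xi=\theta\zeta$. By (9),

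$$
\mathbb E\,\tilde\eta(\xi)=0,\qquad\mathbb P\{\tilde\eta(\xi)>0\}>1-\delta_k-\varepsilon. \tag{10}
$$

Let $\gamma_1$ be a Gaussian density of variance one. By the intermediate value theorem, its mean can be chosen so that $\mathbb Eu_1(\xi)=0$. Since $\eta$ is smooth and compactly supported, for small $\tau>0$ the function $\gamma_1+\tau\eta$ is positive and

$$
\big(\log(\gamma_1+\tau\eta)\big)''=-1+O(\tau)<0
$$

uniformly on $\mathbb R$. Let $\gamma_2$ be this function normalized to have integral one. The first part of (10) gives $\mathbb Eu_2(\xi)=0$. Finally, $\eta=\alpha_1\gamma_1+\alpha_2\gamma_2$ for suitable $\alpha_1,\alpha_2$, so $\tilde\eta=\alpha_1u_1+\alpha_2u_2$. The second part of (10) completes the proof. $\square$

**Theorem 3.** *Let $1\le p<\infty$, $k\ge1$ and $\varepsilon>0$. Suppose that either $p=2k$ or $p$ is not an even integer. Then there is a convex body $B$, in some dimension, such that for demand uniform on $B$ and with no locational constraints,*

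$$
\sigma(x)\ge1-e^{-\lambda_k}-3\varepsilon\qquad\text{for every }x.
$$

**Proof.** Take the objects given by Lemma 3 and put $u=\alpha_1u_1+\alpha_2u_2$. Let $I$ be a compact interval containing the values of $\xi$, and let $Z_j$ have density $\gamma_j$ and be independent of $\xi$. The functions $u_j$ are continuous and strictly increasing. We can therefore choose positive constants $\beta,r,m,M,C$, in this order, so that for $j=1,2$:

- $\mathbb P\{u(\xi)>2\beta\}>1-\delta_k-\varepsilon$;
- $|\alpha_j|\,|u_j(t-s)-u_j(t)|\le\beta/2$ for $t\in I$ and $|s|\le r$;
- $\mathbb Eu_j(\xi+r)\ge m$ and $\mathbb Eu_j(\xi-r)\le-m$;
- $\mathbb P\{|\xi+Z_j|>M\}\le\varepsilon$;
- $\mathbb E\,\varphi(t+Z_j-s)^2\le C$ for $t\in I$ and $|s|\le M$.

Then choose integers

$$
K\ge\frac C{\varepsilon m^2},\qquad N\ge\frac{(\alpha_1^2+\alpha_2^2)\,C}{\varepsilon\beta^2},\qquad N\ge 1.
$$

Let $n=2KN$, and let $\mu$ be the law of the random vector $a$ with coordinates

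$$
a_{l,j,i}=\xi_l+Z_{l,j,i}\qquad(l=1,\dots,K;\ j=1,2;\ i=1,\dots,N).
$$

Here the $\xi_l$ are copies of $\xi$, the $Z_{l,j,i}$ are copies of $Z_j$, and all are independent. The measure $\mu$ is log-concave and has a positive density on $\mathbb R^n$. Call the coordinates with a given $l$ a *block*. Different blocks are independent.

Fix $x\in\mathbb R^n$. In each of the following cases we choose a direction $v$, and denote by $Y$ the sum in (8).

*Case 1: some coordinate of $x$ exceeds $M$ in absolute value.* Let $v$ be $\pm1$ in that coordinate, with sign opposite to that of $x$, and zero elsewhere. Then $\mathbb P\{Y>0\}\ge1-\varepsilon$ by the choice of $M$.

*Case 2: $\|x\|_\infty\le M$, and in every block $x$ has a coordinate of absolute value at least $r$.* Select one such coordinate in each block. Let $v$ be $\pm1$ in these coordinates, with sign opposite to that of $x$, and zero elsewhere. Then $Y$ is a sum of $K$ independent variables, each with mean at least $m$ and variance at most $C$. By Chebyshev's inequality,

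$$
\mathbb P\{Y\le0\}\le\frac{C}{Km^2}\le\varepsilon .
$$

*Case 3: $\|x\|_\infty\le M$, and in some block $l$ all coordinates of $x$ have absolute value less than $r$.* Put $v_{l,j,i}=\alpha_j/N$ in this block and $v=0$ elsewhere. Then

$$
\mathbb E[Y\mid\xi_l]=\frac1N\sum_{i=1}^N\sum_{j=1}^2\alpha_ju_j(\xi_l-x_{l,j,i})\ge u(\xi_l)-\beta,\qquad\operatorname{Var}(Y\mid\xi_l)\le\frac{(\alpha_1^2+\alpha_2^2)C}N\le\varepsilon\beta^2 .
$$

On the event $u(\xi_l)>2\beta$, the conditional probability that $Y\le0$ is therefore at most $\varepsilon$. Hence $\mathbb P\{Y>0\}\ge1-\delta_k-2\varepsilon$.

The three cases are exhaustive. By (8), under $\mu$ every $x\in\mathbb R^n$ satisfies $\sigma(x)\ge1-\delta_k-2\varepsilon$.

It remains to make the demand uniform. Write the density of $\mu$ as $e^{-U}$, where $U$ is convex and coercive. For a large integer $d$, the set

$$
B=\{(a,z)\in\mathbb R^n\times\mathbb R^d:\|z\|_2\le1-U(a)/d\}
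$$

is a convex body. Under the uniform distribution on $B$, the vector $a$ has density proportional to $(1-U/d)_+^d$. This function is at most $e^{-U}$ and converges to it as $d\to\infty$. For large $d$, the law of $a$ is thus within $\varepsilon$ of $\mu$ on every Borel set. A user at $(a,z)$ prefers $(y,x')$ to $(x,x')$ exactly when a user at $a$ prefers $y$ to $x$. So every location $(x,x')$ satisfies $\sigma(x,x')\ge1-\delta_k-3\varepsilon$. $\square$

**Theorem 4.** *For every integer $k\ge1$, $\rho_{2k}=1-e^{-\lambda_k}$. For every other $p\in[1,\infty]$, $\rho_p=1$. When $p$ is finite, the value is unchanged if only unconstrained problems with demand uniform on a convex body are admitted.*

**Proof.** For $p=2k$, combine Theorems 2 and 3. If $p$ is finite and not an even integer, Theorem 3 applies with every $k$, and $\lambda_k\to\infty$ by (2).

For $p=\infty$, consider the linear map

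$$
Jx=\big(\langle e,x\rangle\big)_{e\in\{-1,1\}^n},
$$

which satisfies $\|Jx\|_\infty=\|x\|_1$. It carries an unconstrained $l_1$ problem in $\mathbb R^n$ to an $l_\infty$ problem with feasible set $S=J(\mathbb R^n)$. The image of the demand is log-concave, and the values of $\sigma$ are preserved. The case $p=1$ thus gives $\rho_\infty=1$. $\square$

## 5. Extensions

The proof of Theorem 2 uses only that $\|\cdot\|^{2k}$ is a convex polynomial of degree $2k$. The same bound therefore holds for every norm with this property, with $x^*$ any minimizer over $S$ of the mean $2k$-th power of the distance. Examples are the ellipsoidal norms ($k=1$), the norms $\|Tx\|_{2k}$ with $T$ linear and injective, and the Schatten $2k$-norms on matrices.

For $p>2$, the point $x^*$ cannot in general be replaced by the projection of the centroid. Take $p=4$, $S=\mathbb R^n$ and independent standard exponential coordinates. The centroid is $(1,\dots,1)$, and $\mathbb E(a_i-1)^3=2$. By (8) with $v=(1,\dots,1)$ and the law of large numbers, the value of $\sigma$ at the centroid tends to $1$ as $n\to\infty$.

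For $p=\infty$, the constraints in Theorem 4 are essential. This is elementary; compare Wendell and Thorson (1974) and Durier (1989). Let $S=\mathbb R^n$ and let $x$ minimize $\int\|x-a\|_\infty\,d\mu(a)$. Given $y$, put $v_i=\operatorname{sign}(y_i-x_i)$. The one-sided derivative of $\|\cdot-a\|_\infty$ at $x$ in the direction $v$ equals $-1$ for every user who prefers $y$ to $x$, and is at most $1$ for the others. Its mean is nonnegative, so $\sigma(x)\le1/2$.

When $p$ is finite and not an even integer, Theorem 4 shows that the required majority tends to unanimity as the dimension grows. We have not determined the rate.
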